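\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\sinc}{sinc}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\D}{\mathcal{D}}

\begin{document}

\title{\textbf{Degrees of Freedom Region of the Band-Limited Interference Channel with a Delayed Signal Cognitive Relay}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider $K$ interfering band-limited links and a continuous-time relay that must learn the transmit signals by listening. The relay hears each source separately in noise, at the same SNR as the destinations. It reacts after a latency of $\lambda\log\mathrm{SNR}$ Nyquist intervals, and it may emit out-of-band power $\mathrm{SNR}^\mu$, which the destinations filter out. We determine the degrees of freedom region for all $\lambda\ge0$ and $0<\mu\le1$, for almost all real gains, when the relay has at least $K-1$ transmit antennas. The region is $d_k\le1$, $d_j+d_k\le1+\varphi(\lambda,\mu)$, where $\varphi$ is given by one explicit equation. The gain $\varphi$ is positive for every $\lambda$ and decays as $\mu/(2\pi^2\lambda)$. The converse covers arbitrary nonlinear relays. The region is achieved by a relay that makes symbol decisions without knowing the codebooks.
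\end{abstract}

\section{Introduction}

A relay that knows what the sources are about to send can cancel interference over the air. Such cognitive relays have been studied at length, see e.g.\ \cite{SVJS,RTDG,DRDT}. Sahin and Erkip \cite{SE} distinguished a relay that knows the messages from one that knows only the signals. Chaaban and Sezgin \cite{CS} studied the second kind, the signal cognitive relay, at high SNR. Their zero forcing scheme gives each of two users a full degree of freedom (DOF). The relay is handed the signals non-causally and without noise.

A real relay has to listen first. In the discrete-time model this is fatal: Cadambe and Jafar \cite{CJ} showed that with strictly causal relays, any two users of a fully connected network still share one DOF. The gain returns if the relay may use its current received symbol \cite{EHM}. Lee and Jafar \cite{LJ} obtained $3/2$ DOF with such an instantaneous relay, and observed that a relay with two antennas gives $2$. Further multiple antenna results are in \cite{LTC}.

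These models treat the delay as either zero or at least one symbol, and they confine the relay to the signal space of the destinations. A full-duplex device such as that of \cite{BK} acts on waveforms. Its latency is a real number, and its output is never exactly band-limited. We ask how much of the benefit of signal cognition survives a given latency and a given limit on out-of-band emission.

In this paper, we answer this question exactly in terms of DOF. We assume that the relay hears each source separately, that it has at least $K-1$ transmit antennas, and that the gains are fixed and generic. The sum DOF is then $K(1+\varphi)/2$, where $\varphi$ is an explicit function that takes every value in $(0,1]$. It thus covers the whole range between the $K/2$ DOF allowed by \cite{CJ} and the $K$ DOF of a non-causal relay. There is no conflict with \cite{CJ}: the relay gains by moving interference out of the band.

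Several ingredients are classical. Band-limited signals can be predicted at the price of a large out-of-band gain \cite{Wiener,KN}. Causal cancellation is limited by Bode's integral, of which \cite{MDD} gives an information theoretic version with side information. Lemma \ref{Filters} is a factorization known from discrete inverse scattering \cite{ME,AMT}. The curves used to evaluate it are of the kind found in \cite{GR,DVZ}. The genie in our converse follows \cite{CJ}, the split into a cancelled and a common part follows \cite{PV}, and the alignment of the common parts is that of \cite{MOMK}. Our contribution is to show that one set of filters yields both a converse for all relays and a matching scheme, and to compute the resulting DOF.

Section \ref{Model} defines the channel and section \ref{Summary} states the result. The converse is in section \ref{Converse} and the scheme is in section \ref{Ach}. Section \ref{Conc} concludes.

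\section{System Model}
\label{Model}
Time is measured in Nyquist intervals, and logarithms are natural. Let $\sinc t=\sin(\pi t)/(\pi t)$, and let $\Pi$ be the ideal low-pass filter with this impulse response. In a code of length $n$, source $k\in\{1,\dots,K\}$ maps its message $W_k$ to a complex waveform
\begin{align*}
X_k(t)=\sum_{m=1}^nX_{k,m}\sinc(t-m),\qquad \E\|X_k\|^2\le n\rho .
\end{align*}
The messages are independent and uniform. The relay observes each source in white noise:
\begin{align*}
Y_{r,k}(t)=\int_0^tX_k(t')\,dt'+B_k(t),\qquad 0\le t\le n,
\end{align*}
where the $B_k$ are independent complex Brownian motions with $\E|B_k(t)|^2=t$. There is no self-interference.

The relay has $M$ transmit antennas and latency $\tau$. Its waveform $X_r(t)\in\mathbb{C}^M$ vanishes outside $[\tau,n]$, and $X_r(t)$ is an arbitrary (progressively measurable) function of the observations up to time $t-\tau$. Its total and out-of-band energies satisfy
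\begin{align}
\label{Power}
\E\|X_r\|^2\le n\rho,\qquad \E\|X_r-\Pi X_r\|^2\le n\rho^{\mu},
\end{align}
where $0<\mu\le1$. For $\mu=1$ the second constraint is redundant. Destination $j$ filters its input and observes
\begin{align*}
Y_{j,m}=\sum_{k=1}^Kh_{jk}X_k(m)+g_j^T(\Pi X_r)(m)+Z_{j,m},\qquad m\in\mathbb{Z},
\end{align*}
with independent $Z_{j,m}\sim\mathcal{CN}(0,1)$. If the relay is silent, this is the usual discrete-time interference channel. Achievable rates $R_k$ are defined as usual, with $\rho$ and $\tau$ fixed and $n\to\infty$.

The gains $h_{jk}\in\mathbb{R}$ and $g_j\in\mathbb{R}^M$ are fixed and known to all nodes. In the notation of \cite{CS}, this corresponds to $\alpha=\beta=1$. We call the gains \emph{regular} if all $h_{jk}\ne0$ and for each $k$ there is $b_k\in\mathbb{R}^M$ with
\begin{align}
\label{ZF}
h_{jk}+g_j^Tb_k=0\quad(j\ne k),\qquad c_k:=h_{kk}+g_k^Tb_k\ne0 .
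\end{align}
If $M\ge K-1$, almost all gains are regular. The symmetric channel of \cite{CS} is regular when its gains $h_d,h_c,h_r$ are non-zero and $h_d\ne h_c$.

\section{Main Result}
\label{Summary}
The latency matters on the scale $\log\rho$. We let $\tau$ depend on $\rho$, and write
\begin{align*}
N:=\log\rho,\qquad \lambda:=\lim_{\rho\to\infty}\frac{\tau}{N}\in[0,\infty).
\end{align*}
\begin{definition}
The DOF region is the closure of the set of limits $d_k=\lim_{\rho\to\infty}R_k/N$ of achievable rates.
\end{definition}
Put
\begin{align*}
\lambda^*(\mu):=\max_{y>0}\frac{\mu-(1+\mu)\frac2\pi\arctan\frac1y}{2\pi y}.
\end{align*}
For $\lambda>\lambda^*(\mu)$, let $s:=(1+\mu)/(\pi^2\lambda)$, and let $\theta\in(-1,1)$ be the unique solution of
\begin{align}
\label{Theta}
2\pi\lambda\int_0^\infty\left(\sqrt{1-\frac{2s\theta}{1+y^2}+\frac{s^2}{(1+y^2)^2}}-1\right)dy=1-\mu .
\end{align}
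Define
\begin{align*}
\varphi(\lambda,\mu):=\left\{\begin{array}{ll}
1,&\text{if }\lambda\le\lambda^*(\mu),\\[1mm]
\frac12\big(1-\mu+(1+\mu)\theta\big),&\text{otherwise.}\end{array}\right.
\end{align*}

\begin{theorem}
\label{MainTheorem}
Let $K\ge2$, $M\ge K-1$, $0\le\lambda<\infty$ and $0<\mu\le1$. For almost all gains, the DOF region is
\begin{align}
\label{Region}
0\le d_k\le1,\qquad d_j+d_k\le1+\varphi(\lambda,\mu)\quad(j\ne k).
\end{align}
In particular, the sum DOF is $K(1+\varphi)/2$. For $K=2$, this holds for all regular gains.
\end{theorem}

Appendix \ref{Phi} shows that $\varphi$ is well defined and continuous in $\lambda$, and that it has the following properties.
\begin{itemize}
\item For $\lambda>\lambda^*(\mu)$ we have $0<\varphi<1$. Numerically, $\lambda^*(1)\approx0.033$.
\item As $\lambda\to\infty$, we have $\varphi=\mu/(2\pi^2\lambda)+O(\lambda^{-2})$.
\item For fixed $\lambda>0$, we have $\varphi\to0$ as $\mu\to0$. The bound of \cite{CJ} is recovered in this limit.
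\end{itemize}

The scheme works as follows. Each source sends $\varphi$ DOF on a special pulse. The leading edge of this pulse lets the relay decide on the symbol early enough to cancel the whole pulse in the band. The remaining $1-\varphi$ DOF at each destination are shared as in an interference channel without a relay.

\section{Converse to Theorem \ref{MainTheorem}}
\label{Converse}
Throughout, $C$ denotes positive constants that do not depend on $\rho$, $\tau$, $n$, or the oversampling factor $L$ introduced next.

We scale frequency so that a delay by $t$ has the response $e^{\ii\pi zt}$. The band is then $z\in[-1,1]$. Fix an integer $L\ge2$. A filter for sequences with $L$ samples per unit time is a $2L$-periodic function $F(z)=\sum_lF_le^{\ii\pi zl/L}$. We write $Fu$ for its output on the input $u$, and $\|F\|^2$ for the mean of $|F|^2$ over a period. The filter is causal if $F_l=0$ for $l<0$. It then extends analytically to $z=x+\ii y$ with $y>0$.

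Let $\B=[-1,1]+2L\mathbb{Z}$. Let $\omega(z)$ and $\omega_L(z)$ be the Poisson integrals of the indicators of $[-1,1]$ and $\B$. Let $p$ be the zero-free causal filter with
\begin{align*}
|p(z)|^2=\rho^{\omega_L(z)},\qquad p_0=\rho^{1/(2L)},
\end{align*}
and let $A=\rho^{\mu/2}p^{1-\mu}$. On the real line, $|A|^2$ equals $\rho$ on $\B$ and $\rho^\mu$ elsewhere. The filter $1/A$ is bounded and causal.

The moving average over a time $1/L$ has the response
\begin{align*}
\eta(z)=\frac{e^{\ii\pi z/L}-1}{\ii\pi z/L}.
\end{align*}
The sampler $(\D X)[m]=\sqrt L\int_{(m-1)/L}^{m/L}X(t)\,dt$ is a contraction. It maps the band-limited waveforms onto the sequences with spectrum in $\B$, with an inverse of norm at most $\pi/2$. At time $m/L$, the relay can form the sample
\begin{align*}
V_k[m]=(\D X_k)[m]+\tilde Z_k[m],
\end{align*}
where $\tilde Z_k$ is white with unit variance.

A \emph{modulator of order} $\nu\ge2$ turns a sequence $u$ into a waveform $X$. It holds the value $\sqrt L\,u[m]$ on $(m/L,(m+1)/L]$, applies $\nu-2$ moving averages, and delays the result by $\tau$. Put $\Delta(z)=e^{\ii\pi\tau z}\eta(z)^\nu$. Then
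\begin{align}
\label{Mod}
\D\Pi X=\Delta_bu,
\end{align}
where $\Delta_b$ is the periodic filter that equals $\Delta$ on $[-1,1]$ and vanishes outside $\B$. Finally, let $r=A\Delta_b$.

\begin{lemma}
\label{Filters}
There are bounded causal filters $S,T,f,H$ with $H_0=0$, $f_0\ge1$ and $S_0f_0=1$, such that on the real line
\begin{align}
\label{Rel}
|S|^2+|T|^2=1,\qquad f=\bar S+rT,\qquad H=rS-\bar T .
\end{align}
\end{lemma}
\begin{proof}
Minimize $\|E\|^2+\|rE-E'\|^2$ over causal $E,E'$ with $E_0=1$ and $E'_0=0$. This is a projection onto a closed affine set, so the minimum $\sigma^2\ge1$ is attained. Put $S=E/\sigma$ and $H=E'/\sigma$, and define $T$ and $f$ by the last two equations of (\ref{Rel}). Optimality in $E'$ says that $\bar T$ is orthogonal to all strictly causal filters. Optimality in $E$ says the same of $S+\bar r\bar T=\bar f$. Hence $T$ and $f$ are causal.

The function $Sf-TH=|S|^2+|T|^2$ is integrable, causal and real, and so it is constant. Its mean is $1$ by the choice of $\sigma$. Its leading tap is $S_0f_0$. Boundedness follows from (\ref{Rel}).
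\end{proof}

The leading tap of $f$ governs both the converse and the scheme. We define
\begin{align*}
\Phi=\Phi(\rho,\tau,L,\nu):=L\log f_0^2=-L\log S_0^2 .
\end{align*}

\begin{theorem}
\label{RateUB}
Let $\rho\ge2$, let $M$ be arbitrary, and let all $h_{jk}\ne0$. Then all achievable rates satisfy
\begin{align*}
R_k&\le N+C,\\
R_j+R_k&\le N+\sup_{L\ge\rho}\Phi(\rho,\tau,L,2)+C\qquad(j\ne k).
\end{align*}
\end{theorem}
\begin{proof}
See Appendix \ref{UB}.
\end{proof}

\begin{theorem}
\label{Limit}
Let $\lambda>\lambda^*(\mu)$. Along any sequence with $\rho\to\infty$, $L\to\infty$, $\tau/N\to\lambda$ and $2\le\nu\le N+3$, we have $\Phi/N\to\varphi(\lambda,\mu)$.
\end{theorem}
\begin{proof}
See Appendix \ref{Asym}.
\end{proof}

For $\lambda>\lambda^*(\mu)$, the two theorems give the bounds in (\ref{Region}). For $\lambda\le\lambda^*(\mu)$, the single user bounds suffice.

\section{Achievability proof for Theorem \ref{MainTheorem}}
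\label{Ach}
A relay can always wait longer, and $\varphi\to1$ as $\lambda\downarrow\lambda^*(\mu)$. It is therefore enough to treat $\lambda>\lambda^*(\mu)$. We assume regular gains and large $\rho$, and choose
\begin{align*}
L=\lceil\sqrt N\rceil,\qquad\nu=\lceil N\rceil+2,\qquad Q=p_0/f_0 .
\end{align*}
By Theorem \ref{Limit},
\begin{align}
\label{Sizes}
L\log f_0^2=(\varphi+o(1))N,\qquad L\log Q^2=(1-\varphi+o(1))N .
\end{align}
In particular, $f_0/N\to\infty$ and $Q\to\infty$.

\subsection{The Pulses}
We first shorten the filters, so that decision errors cannot propagate forever.
\begin{lemma}
\label{FIR}
There are causal filters $f',p',G$ with at most $\rho^2$ taps and modulus at most $C\sqrt\rho$, such that $f'_0=f_0$, $p'_0=p_0$ and
\begin{align*}
\|f'-\Delta_bG\|\le C,\qquad\|(1-1_\B)p'\|\le C,\qquad\|(1-1_\B)G\|^2\le C\rho^\mu .
\end{align*}
In particular, $\|(1-1_\B)f'\|\le C$.
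\end{lemma}
\begin{proof}
Take $f$, $p$ and $AT$ at the argument $z+\ii/\rho$. This keeps the leading taps, and the $l$-th tap is now at most $2\sqrt\rho\,e^{-\pi l/(\rho L)}$. Truncation to $\lfloor\rho^2\rfloor$ taps thus changes the responses by $o(1)$, uniformly. This defines $f',p',G$.

Outside $\B$ we have $|f|,|p|\le1$ and $|AT|\le\rho^{\mu/2}$. On $[-1,1]$ we have $|f-\Delta AT|\le1$. These four functions are analytic and bounded by $3\sqrt\rho$ in the upper half plane. By the Poisson formula, moving from $x\in[-L,L]$ to $x+\ii/\rho$ adds at most
\begin{align*}
3\sqrt\rho\,\min\left\{1,\frac1{\rho\,\big||x|-1\big|}\right\}
\end{align*}
to each of these bounds. The square of this term has a bounded integral. Finally, $|\Delta(x+\ii/\rho)-\Delta(x)|\le\pi(\tau+\nu/L)/\rho=o(\rho^{-1/2})$.
\end{proof}

\subsection{Symbol Decisions and Zero Forcing}
\label{DFE}
We first describe the scheme on the whole time axis. Split the samples into frames of length $L\lceil\rho^3\rceil$. The last $\lceil\rho^2\rceil$ samples of each frame carry zeros. At every other sample, source $k$ sends independent uniform symbols $\xi_k[m]\in\mathcal A$ and $\ell_k[m]\in\mathcal C_k$. Here
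\begin{align*}
\mathcal A=\{\xi\in(N/f_0)\mathbb{Z}[\ii]:|\xi|\le\delta\}
\end{align*}
with a small constant $\delta$. The sets $\mathcal C_k=-\mathcal C_k$ lie in a disk of constant radius. They are chosen in section \ref{Corners} with the following property, for a constant $c>0$.
\begin{itemize}
\item[(P)] Distinct points of each $\mathcal C_k$, and distinct points of each sumset $\sum_kh_{jk}\mathcal C_k$, are at least $c/Q$ apart. The value of $\sum_kh_{jk}\ell_k$ determines $\ell_j$.
\end{itemize}

Source $k$ sends the band-limited waveform with $\D X_k=1_\B(f'\xi_k+p'\ell_k)$. The relay therefore receives
\begin{align}
\label{RxR}
V_k=f'\xi_k+p'\ell_k+\text{noise}.
\end{align}
It forms decisions $\hat\xi_k[m]$ at time $m/L$, as described below, and feeds $u=\sum_kb_kG\hat\xi_k$ to a modulator of order $\nu$. This respects the latency.

Destination $j$ interpolates $Y_j$ with sinc pulses and applies $\D$. If the relay's decisions are correct, then by (\ref{ZF}) and (\ref{Mod}) it obtains
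\begin{align}
\label{RxD}
c_jf'\xi_j+p'\sum_kh_{jk}\ell_k+\text{noise}.
\end{align}
In (\ref{RxR}) and (\ref{RxD}), the noise consists of a Gaussian term of variance at most $1$, and of symbols passed through the filters $f'-\Delta_bG$, $(1-1_\B)f'$ and $(1-1_\B)p'$. The symbols are independent, bounded and centered. By Lemma \ref{FIR} and Hoeffding's inequality, every noise sample is sub-Gaussian with a constant parameter.

The relay and the destinations all use decision feedback. At sample $m$, a node subtracts the contributions of its earlier decisions in the same frame. Earlier frames contribute only to the noise, because of the zeros. Apart from noise, the relay and destination $j$ are left with
\begin{align*}
f_0\xi_k[m]+p_0\ell_k[m]\qquad\text{and}\qquad c_jf_0\xi_j[m]+p_0\sum_kh_{jk}\ell_k[m].
\end{align*}
By (P), distinct values of the second term differ by at least $cf_0$. For small $\delta$, the first term has modulus at most $cf_0/4$, and its distinct values differ by at least a constant times $N$. Hence there is a constant $c_0>0$ such that both terms are found correctly whenever the disturbance is at most $2c_0N$.

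Call a frame \emph{bad} if one of its noise samples, at some node, exceeds $c_0N$. By the union bound, a frame is bad with probability at most $\epsilon=e^{-N^2/C}$. This is smaller than any negative power of $\rho$.

\subsection{Finite Blocks and Power}
Now fix $\rho$ and let $n\to\infty$. We keep the frames that start after time $0$ and for which the relay's waveform ends before time $n$. Each source keeps only its Nyquist samples $1,\dots,n$.

The symbols are uncorrelated and are carried by fixed pulses of finite energy. So these truncations change the noise in the retained frames by a sequence of expected energy $o(n)$. We also call a frame bad if this change exceeds $1$ at one of its samples. The expected number of such frames is $o(n)$. By the ergodic theorem, the fraction of bad frames is at most $2\epsilon$, both in expectation and with probability tending to $1$.

The relay decides correctly in all other frames. Its errors in one bad frame amount to a symbol error energy of at most $CL\rho^3$, and $|G|^2\le C\rho$. Hence the number of destination samples that relay errors disturb by more than $1$ is at most $\rho^5$ times the number of bad frames. With probability tending to $1$, destination $j$ thus recovers all but a fraction $\epsilon'=3\rho^5\epsilon$ of the pairs $(\xi_j[m],\ell_j[m])$.

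By the Gilbert--Varshamov bound, an outer code over $\mathcal A\times\mathcal C_j$ corrects these errors at a rate of $(1-2\epsilon')\log|\mathcal A\times\mathcal C_j|-\log2$ per symbol. A uniform dither, added modulo the alphabet size, makes the symbols independent and uniform as assumed. By (\ref{Sizes}), we achieve
\begin{align}
\label{Rate}
R_j=\varphi N+L\log|\mathcal C_j|-o(N).
\end{align}
The relay needs neither the outer codes nor the dither.

All nodes use power at most $CL\rho$. The out-of-band power of the relay has three parts. Frequencies outside $\B$ contribute at most $CL\rho^\mu$, by Lemma \ref{FIR}. On $\B\setminus[-1,1]$ we have $|\eta|\le1/3$, so these frequencies contribute at most $CL\rho\,9^{-N}=o(1)$. Decision errors contribute at most $CL\rho\epsilon=o(1)$.

By Markov's inequality, we can fix the dither so that the error probability still tends to zero and the powers grow by at most a constant factor. All power constraints then hold if the scheme is designed for $\rho/(CN)^{1/\mu}$ in place of $\rho$. This changes neither $\lambda$ nor the DOF.

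\subsection{The Corner Points}
\label{Corners}
\subsubsection{One full user}
Take $\mathcal C_1=\{\ell\in Q^{-1}\mathbb{Z}[\ii]:|\ell|\le1\}$ and $\mathcal C_k=\{0\}$ for $k>1$. Property (P) holds. By (\ref{Sizes}) and (\ref{Rate}), we achieve $(1,\varphi,\dots,\varphi)$.

\subsubsection{Equal rates}
Here we use the constellations of \cite{MOMK}. Let $\mathcal M_q$ be the set of monomials in the cross gains with all exponents less than $q$. Put $J=|\mathcal M_q|+|\mathcal M_{q+1}|$ and $Q_1=Q^{1/(J+1)}$, and let
\begin{align*}
\mathcal C_k=\Big\{Q_1^{-1}\sum_{\chi\in\mathcal M_q}a_\chi\chi:\ a_\chi\in\mathbb{Z}[\ii],\ |a_\chi|\le Q_1\Big\}.
\end{align*}
Then $Q_1\sum_kh_{jk}\ell_k$ is a combination of the $J$ distinct monomials in $h_{jj}\mathcal M_q\cup\mathcal M_{q+1}$. Its coefficients are Gaussian integers of modulus at most $KQ_1$. Those on $h_{jj}\mathcal M_q$ are the coefficients of $\ell_j$.

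We use the following case of the Kleinbock--Margulis theorem \cite{KM}. Take $J$ distinct monomials, one of which is $1$. For almost all real values of the variables, there is $c'>0$ such that $|\sum a_\chi\chi|\ge c'(\max|a_\chi|)^{-J}$ for every non-zero integer vector $(a_\chi)$. Applied to real and imaginary parts, this gives (P) for almost all gains and all $q$, with constants that depend on $q$. By (\ref{Rate}), every user achieves
\begin{align*}
\varphi+(1-\varphi)\frac{|\mathcal M_q|}{J+1}\ \longrightarrow\ \frac{1+\varphi}2\qquad(q\to\infty).
\end{align*}

\subsubsection{The remaining points}
Different constellations may be used at different samples of a frame. So convex combinations of the above points, and of their permutations, are achievable. Let $d$ satisfy (\ref{Region}), with largest entry $d_1$. If $d_1\le(1+\varphi)/2$, then $d$ is dominated by the equal rate point. Otherwise it is dominated by $(d_1,1+\varphi-d_1,\dots,1+\varphi-d_1)$, which lies between the two points above.

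For $K=2$, the points $(1,\varphi)$ and $(\varphi,1)$ suffice, and they need only regular gains. This completes the proof of Theorem \ref{MainTheorem}.

\section{Conclusion}
\label{Conc}
The DOF region of the band-limited interference channel with a delayed signal cognitive relay was determined for generic fixed gains and at least $K-1$ relay antennas. Latency and out-of-band emission enter through a single number $\varphi$, the fraction of each interfering signal that the relay can remove. Knowledge of the codebooks at the relay does not enlarge the region.

Links with unequal SNR exponents, and a relay that hears only a superposition of the sources, are not covered here and are natural next steps.

\begin{appendix}
\section{Proof of Theorem \ref{RateUB}}
\label{UB}
\subsection{Reduction to a Sampled Relay}
Fix a code. On each cell of a fine dyadic grid, replace $X_r(\cdot+\tau)$ by its average over the preceding cell. Drop any cell whose transmission would end after time $n$. Then replace each average by its conditional expectation given the relay's samples, on a still finer dyadic grid, up to the start of the cell.

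By continuity of translation in $L^2$ and by martingale convergence, the mean square change of $X_r$ can be made arbitrarily small. Since the destination noise is Gaussian, so can the change in the error probability. We may therefore assume that $X_r$ comes from a modulator of order $2$ with some $L\ge\rho$, whose $m$-th input is a function of the samples $V_k[l]$, $1\le l\le m$. The constraints (\ref{Power}) hold up to a factor $2$. The factor $L$ may depend on $n$, so all bounds below are uniform in $L$.

\subsection{The Single User Bound}
Let $\Theta$ be an operator with singular values $\sigma_l$. Let $X$ have energy $P_l$ along the $l$-th singular vector, and let $Z$ be white Gaussian noise. Since $\log(1+x)\le\sqrt x$,
\begin{align}
\label{HS}
I(X;\Theta X+Z)\le\sum_l\log(1+\sigma_l^2P_l)\le\|\Theta\|_{\mathrm{HS}}\,(\E\|X\|^2)^{1/2}.
\end{align}
Only the relay contributes to the samples $Y_{j,m}$ with $m\notin[1,n]$, and
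\begin{align*}
\sum_{m\notin[1,n]}\int_0^n\sinc^2(t-m)\,dt=O(\log n).
\end{align*}
By (\ref{HS}), these samples carry $o(n)$ nats. The other $n$ samples have average power at most $C\rho$. Thus
\begin{align}
\label{Cut}
I(X_1,\dots,X_K,X_r;Y_j)\le n(N+C)+o(n),
\end{align}
and Fano's inequality gives the single user bound.

\subsection{The Entropy of the Relay's Observation}
By symmetry, we consider users 1 and 2. Extend $V_1=\D X_1+\tilde Z_1$ to all $m\in\mathbb{Z}$ with fresh noise, and write $V=(V_1[1],\dots,V_1[nL])$. Let $\Xi$ consist of the messages $W_k$ and the relay's samples $V_k$ for $k\ne1$, and of the samples $V_1[m]$ with $m\le0$. Since $\sum_{m=1}^n\int_{-\infty}^0\sinc^2(t-m)\,dt=O(\log n)$, (\ref{HS}) gives
\begin{align}
\label{Past}
I(W_1;\Xi)=o(n).
\end{align}
The main step is to show that
\begin{align}
\label{Key}
h(V|Y_2,\Xi)\le nL\log(\pi e)+n(\Phi+C).
\end{align}

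Let $u$ be the modulator input multiplied by $g_2^T/h_{21}$, and let $v=(1/A)u$. The hold is an isometry, and it maps the part of $u$ with spectrum outside $\B$ to frequencies outside $\B$. Hence (\ref{Power}) gives $\E\|v\|^2\le Cn$. Moreover, $v[m]$ is a function of $\Xi$ and $V_1[1],\dots,V_1[m]$.

Remove the known sources from $Y_2$, divide by $h_{21}$, interpolate, and apply $\D$. By (\ref{Mod}), this yields
\begin{align*}
\tilde Y=\D X_1+rv+Z'.
\end{align*}
The noise $Z'$ is independent of $(\tilde Z_1,v)$, and its spectrum is at most $1_\B/h_{21}^2$. By (\ref{Rel}),
\begin{align*}
E:=SV_1-S\tilde Y+Hv=S\tilde Z_1-\bar Tv-SZ'.
\end{align*}
As $S$ is causal and $H$ is strictly causal, $E[m]$ equals $S_0V_1[m]$ plus a function of $Y_2$, $\Xi$ and $V_1[1],\dots,V_1[m-1]$. The chain rule and the Gaussian entropy bound give
\begin{align}
\label{Chain}
h(V|Y_2,\Xi)\le\sum_{m=1}^{nL}\log\frac{\pi e\,\E|E[m]|^2}{S_0^2}.
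\end{align}

The sequence $v$ may depend on $\tilde Z_1$ in any way, so we bound their contribution pathwise. Let $\mathsf S$ and $\mathsf T$ be the operators that apply $S$ and $\bar T$ and then keep the samples $1,\dots,nL$. By (\ref{Rel}), $\mathsf{SS}^*+\mathsf{TT}^*=I$. The matrix $\Gamma=(\mathsf{SS}^*)^{1/2}$ is invertible since $S\not\equiv0$, and $Z''=\Gamma^{-1}\mathsf S\tilde Z_1$ is a white vector of length $nL$. The operator $[\Gamma,\,-\mathsf T]$ has norm $1$. Therefore
\begin{align*}
\|\mathsf S\tilde Z_1-\mathsf Tv\|^2\le\|Z''\|^2+\|v\|^2 .
\end{align*}
Each sample of $SZ'$ has variance at most $C/L$. It follows that $\sum_{m=1}^{nL}\E|E[m]|^2\le nL+Cn$. Now (\ref{Chain}), Jensen's inequality and $L\log(1+C/L)\le C$ give (\ref{Key}).

\subsection{The Sum Bound}
By Fano's inequality and (\ref{Past}),
\begin{align*}
n(R_1+R_2)\le I(W_2;Y_2)+I(W_1;V,Y_2|\Xi)+I(W_1;Y_1|V,Y_2,\Xi)+o(n).
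\end{align*}
Given $(V,\Xi)$, all inputs except $X_1$ are known. Subtracting $(h_{11}/h_{21})Y_2$ from $Y_1$ then shows that the third term is at most $n\log(1+h_{11}^2/h_{21}^2)$. The second term equals
\begin{align*}
I(W_1,V;Y_2|\Xi)+h(V|Y_2,\Xi)-h(V|W_1,\Xi),
\end{align*}
where $h(V|W_1,\Xi)=nL\log(\pi e)$. Since $\Xi$ contains $W_2$,
\begin{align*}
I(W_2;Y_2)+I(W_1,V;Y_2|\Xi)\le I(\Xi,W_1,V;Y_2),
\end{align*}
which is bounded by (\ref{Cut}). Together with (\ref{Key}), this gives $R_1+R_2\le N+\Phi+C+o(1)$, as required.

\section{Proof of Theorem \ref{Limit}}
\label{Asym}
Put $\kappa=2\pi\lambda$, so that $\kappa\pi s/2=1+\mu$.

\subsection{The Function $\varphi$}
\label{Phi}
Let $\Lambda(\theta)$ be the left side of (\ref{Theta}). It is strictly decreasing on $[-1,1]$ and continuous in all parameters, and $\Lambda(-1)=1+\mu$. The identity $|1-x|-1=-x+2(x-1)^+$ gives
\begin{align*}
\Lambda(1)=1+\mu-2\min_{y\ge0}\left[(1+\mu)\tfrac2\pi\arctan\tfrac1y+\kappa y\right].
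\end{align*}
Thus $\Lambda(1)<1-\mu$ exactly when $\lambda>\lambda^*(\mu)$. In that case the root $\theta$ exists, is unique, and depends continuously on $(\lambda,\mu)$. It tends to $1$ as $\lambda\downarrow\lambda^*(\mu)$, and to $-1$ as $\mu\to0$ with $\lambda$ fixed.

The square root in (\ref{Theta}) exceeds $1-s\theta/(1+y^2)$. So $1-\mu>-(1+\mu)\theta$, that is, $\varphi>0$. For small $s$, expanding the square root gives
\begin{align*}
\Lambda(\theta)=(1+\mu)\left(-\theta+\tfrac s4(1-\theta^2)+O(s^2)\right).
\end{align*}
Hence $\theta=-\frac{1-\mu}{1+\mu}+O(s)$ and $\varphi=\mu/(2\pi^2\lambda)+O(\lambda^{-2})$.

\subsection{A Partition of the Half Plane}
Consider
\begin{align*}
q(z)=\sqrt{1+\frac{2s\theta}{z^2-1}+\frac{s^2}{(z^2-1)^2}} .
\end{align*}
Since $|\theta|<1$, the function $q^2$ is positive on both axes away from $\pm1$, and has one simple zero $a$ in the open first quadrant. Cut this quadrant from $a$ to $1$, and take the branch with $q(\infty)=1$. Then $q>0$ on $(1,\infty)$, on the imaginary axis, and on $(0,1)$. Let
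\begin{align*}
P(z)=\kappa\,\mathrm{Im}\int_a^zq(z')\,dz' .
\end{align*}
Continuation across the cut only changes the sign of $P$. So $|P|$ is continuous and subharmonic in the whole quadrant.

The function $P$ has constant values $P_{\rm in}$ on $(0,1)$ and $P_{\rm out}$ on $(1,\infty)$. For large $|z|$,
\begin{align}
\label{Inf}
P(z)=P_{\rm out}+\kappa\,\mathrm{Im}\big(z-s\theta/z+O(z^{-3})\big),
\end{align}
with an odd Laurent series that has real coefficients. On the imaginary axis, $P(\ii y)=P_{\rm in}+\kappa\int_0^yq(\ii y')\,dy'$. Comparing the two expressions and using (\ref{Theta}), we get $P_{\rm out}-P_{\rm in}=1-\mu$.

Next, continue $P$ from $(1,\infty)$ along a small half circle above $1$. The residue of $q$ is $s/2$, so $P$ grows by $\kappa\pi s/2=1+\mu$. The path crosses the cut, so it ends at the value $-P_{\rm in}$. Therefore
\begin{align*}
P_{\rm in}=-1,\qquad P_{\rm out}=-\mu .
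\end{align*}

We can now describe the set $\{|P|=0\}$ in the quadrant. Three arcs leave $a$, and elsewhere the set is a smooth curve because $q\ne0$. It contains no closed curve, since the subharmonic function $|P|$ would vanish inside it. It reaches the boundary in exactly three ways:
\begin{itemize}
\item One arc ends on the imaginary axis, along which $P$ increases strictly from $-1$ to $\infty$.
\item One arc ends at $1$. Near this point, the continuation of $P$ increases strictly from $-\mu$ to $1$ with $\arg(z-1)$.
\item One arc goes to infinity, at bounded height, by (\ref{Inf}).
\end{itemize}
Hence the set consists of three arcs that join $a$ to these three ends.

Extend $|P|$ and the arcs by reflection in the imaginary axis. The arcs split the upper half plane into three open sets. The set $\Omega_1$ consists of the two parts that border $|x|>1$ on the real line. The set $\Omega_2$ borders $(-1,1)$, and $\Omega_3$ contains a half plane $y>y_0$. Every arc has a different $\Omega_j$ on each of its sides. Define
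\begin{align*}
w=\mu+(1-\mu)\omega-\kappa y,\qquad
\psi_j=\left\{\begin{array}{ll}(w-|P|)/2&\text{on }\Omega_j,\\ (w+|P|)/2&\text{elsewhere.}\end{array}\right.
\end{align*}
These functions have the following properties.
\begin{itemize}
\item[i)] All three are harmonic off the arcs. Across an arc between $\Omega_j$ and $\Omega_k$, the functions $\psi_j$ and $\psi_k$ remain harmonic, and the third one equals $\max\{\psi_j,\psi_k\}$. This holds because a local branch of $P$ changes sign across the arc.
\item[ii)] The boundary values of $(\psi_1,\psi_2,\psi_3)$ are $(1,0,1)$ for $|x|<1$ and $(0,\mu,\mu)$ for $|x|>1$.
\item[iii)] The functions $\psi_1$, $\psi_2$ and $\psi_3-w$ are bounded, by (\ref{Inf}).
\item[iv)] On $\Omega_3$ we have $\psi_3=w-\psi_1$. For large $y$, (\ref{Inf}) gives
\begin{align*}
\int_{-\infty}^\infty\psi_1(x+\ii y)\,dx=(1-\mu)+\frac{\kappa\pi s\theta}2=2\varphi .
\end{align*}
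Here $\int\omega\,dx=2$, and the $O(z^{-3})$ term integrates to zero by Cauchy's theorem.
\end{itemize}

\subsection{A Maximum Principle for Three Functions}
Let $(F_1,F_2,F_3)$ be either of the triples
\begin{align*}
(f,\ f-A\Delta T,\ A\Delta T),\qquad(H,\ H-A\Delta S,\ A\Delta S).
\end{align*}
These functions are analytic and bounded by $3\sqrt\rho$ in the upper half plane, and $F_1=F_2+F_3$. Along the given sequence, define
\begin{align*}
U_j(z)=\limsup_{\rho\to\infty,\ z'\to z}\frac1N\log|F_j(z')|^2 .
\end{align*}
Each $U_j$ is a decreasing limit of regularized suprema of subharmonic functions. So it is subharmonic or identically $-\infty$. Since $F_1=F_2+F_3$, each $U_j$ is at most the maximum of the other two.

By (\ref{Rel}), we have $|F_1|\le1$ and $|F_2|\le2\rho^{\mu/2}$ outside $\B$, and $|F_2|\le1$ on $[-1,1]$. Also $|F_3|\le|A\Delta|$ in the half plane. As $L\to\infty$, we have $\omega_L\to\omega$ and $\eta\to1$ locally uniformly. Since $\nu\le N+3$, this gives
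\begin{align}
\label{W}
\frac1N\log|A\Delta|^2\to w
\end{align}
locally uniformly. With the Poisson inequality for $\log|F_1|$ and $\log|F_2|$, we obtain
\begin{align}
\label{Apriori}
U_1\le\omega,\qquad U_2\le\mu(1-\omega),\qquad U_3\le w .
\end{align}

Let $\Psi=\max_j(U_j-\psi_j)$. Off the arcs, $\Psi$ is subharmonic. Near an arc between $\Omega_j$ and $\Omega_k$, with third index $l$, property i) gives
\begin{align*}
U_l-\psi_l\le\max\{U_j,U_k\}-\max\{\psi_j,\psi_k\}\le\max\{U_j-\psi_j,\,U_k-\psi_k\}.
\end{align*}
So there $\Psi$ is the maximum of two subharmonic functions. Hence $\Psi$ is subharmonic in the half plane without the points $a$ and $-\bar a$.

By (\ref{Apriori}), ii) and iii), $\Psi$ is bounded above, and its upper limit is at most $0$ at every real point other than $\pm1$. The maximum principle for functions that are bounded above allows finitely many exceptional boundary points \cite[Theorem 3.6.9]{Ran}. Thus $\Psi\le0$, that is, $U_j\le\psi_j$ for all $j$.

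\subsection{The Leading Taps}
Fix a large $y$. We use $U_1\le\psi_1$ for the first triple and $U_3\le\psi_3$ for the second. By iv) and (\ref{W}), at every point $z=x+\ii y$,
\begin{align}
\label{Line}
\limsup\frac1N\log|f(z)|^2\le\psi_1(z),\qquad\limsup\frac1N\log|S(z)|^2\le-\psi_1(z).
\end{align}
Jensen's inequality in the variable $e^{\ii\pi z/L}$, together with $S_0f_0=1$, gives
\begin{align*}
\Phi\le\frac12\int_{-L}^L\log|f(x+\ii y)|^2dx,\qquad-\Phi\le\frac12\int_{-L}^L\log|S(x+\ii y)|^2dx .
\end{align*}
On a fixed interval $|x|\le x_0$, we apply (\ref{Line}) and Fatou's lemma. On the rest of the period, we use $\log|S|^2\le0$ and $\log|f|^2\le\omega_L\log(1+\rho)$. The latter holds because $|f|^2\le1+|r|^2$ on the real line. Moreover,
\begin{align*}
\int_{x_0<|x|<L}\omega_L\,dx\le2-\int_{-x_0}^{x_0}\omega\,dx,
\end{align*}
and the right side tends to $0$ as $x_0\to\infty$. Letting $x_0\to\infty$ and using iv), we get $\limsup\Phi/N\le\varphi$ and $\limsup(-\Phi/N)\le-\varphi$. This proves Theorem \ref{Limit}.
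\end{appendix}

\end{document}
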